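\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Induced Kernels of Self-Supervised Learning from a Single Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-supervised learning (SSL) with a kernel model turns a base kernel and a graph of related samples into a new kernel. Kiani et al.\ (2022) gave this induced kernel in closed form for a contrastive and a non-contrastive loss, using the representer theorem, the Eckart--Young theorem and semi-definite duality. Here, we derive both formulas by one short argument that invokes none of these results. A rotation of the output space makes the representation triangular in an eigenbasis of the graph, and the loss is then bounded below by a sum of quadratics in one variable. The same rotation identifies the solutions of least norm, for every representation dimension and with repeated eigenvalues allowed. We also show that the non-contrastive formula depends on an implicit centering of the representations, and we give the formula that holds without it.
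\end{abstract}

\section{Introduction}

Joint embedding methods in self-supervised learning (SSL) train a model to give similar outputs on related inputs while keeping the outputs from collapsing. \citet{kiani} studied such methods for models that are linear in the feature space of a kernel. Their main result (Section 3 of their paper) describes the model of least norm among those of least loss. The inner product of its outputs, called the induced kernel, is expressed through the inverse kernel matrix and the leading eigenvectors of a matrix built from the graph of related inputs.

In this work, we give a simpler proof. The original argument passes to finite dimensions by the representer theorem and finds the best outputs by the Eckart--Young theorem. It then certifies the norm with a semi-definite program (SDP), its dual and the KKT conditions, once for each loss. Our argument needs only the spectral theorem for symmetric matrices and the expansion of squares.

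Our contributions are the following:
\begin{itemize}
\item We prove the closed forms for both losses and all representation dimensions together. The low-rank step, including its equality case, is proved in a few lines instead of being cited.
\item We settle two points that the original statement leaves implicit. The non-contrastive formula has least norm among \emph{centered} minimizers and can fail to have least norm among all minimizers. Also, when eigenvalues tie at the cutoff, the choice of eigenvectors affects the norm. The same proof gives the answer in both situations.
\end{itemize}

After fixing notation and reviewing earlier proofs, we state the theorem and explain the idea in Section~\ref{sec:main}. The complete proof is Appendix~\ref{app:main}.

\subsection{Notation and setup}

Let $k$ be a kernel with feature map $\Phi$ into a real reproducing kernel Hilbert space $\mathcal H$ of any dimension, and let $x_1,\dots,x_N$ be the data. We write $G_{il}=k(x_i,x_l)$ for the kernel matrix and $k_x\in\R^N$ for the vector with entries $k(x_i,x)$. As in \citet{kiani}, $G$ is invertible. Relations between samples are given by a real symmetric matrix $A$ with Laplacian $L=\diag(A\one)-A$. The centering matrix is $M=I-\frac1N\one\one^\top$. We set $\lambda^+=\max(\lambda,0)$, and $T_+$ is the symmetric matrix $T$ with its negative eigenvalues replaced by zero.

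A \emph{map} $W:\mathcal H\to\R^K$ has components $w_1,\dots,w_K\in\mathcal H$ and squared norm $\|W\|^2=\sum_j\|w_j\|^2$.\footnote{The definition displayed by \citet{kiani} has an extra square. Their proofs minimize $\Tr(W^\top W)$, which is the quantity used here.} Its representation matrix $Z\in\R^{N\times K}$ has entries $Z_{ij}=\langle w_j,\Phi(x_i)\rangle$, and its induced kernel is $(W\Phi(x))^\top W\Phi(x')$. The map is \emph{centered} if $MZ=Z$. Given a class of admissible maps, a member is \emph{optimal} if it minimizes the loss over the class and has least norm among the members that do so.

\section{Related works}

The two losses are variants of VICReg \citep{bardes} and of the spectral contrastive loss \citep{haochen}. The formulas we reprove are due to \citet{kiani}.

\textbf{Closed forms in SSL:}
The optimal outputs were described spectrally by \citet{haochen} for contrastive learning and by \citet{balestriero} for VICReg. The latter also note that VICReg is unchanged by translating the outputs. \citet{cabannes} treat population and regularized versions. \citet{simon} show how a small norm selects among the many minimizers of a Barlow Twins loss.

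\textbf{Low-rank approximation:}
Behind these closed forms is the theorem of \citet{eckart}, whose positive semi-definite version is familiar from multidimensional scaling \citep{mardia}. Work on SSL commonly quotes it \citep{haochen,kiani,zhai}. \citet[Appendix A.2]{chapman} derive it from von Neumann's trace inequality, and other standard proofs go through the inequalities of Weyl or Ky Fan. Another route shows that a minimizer exists and classifies the critical points; see \citet[Appendix F]{xu} and, for linear networks, \citet{baldi}. Our proof needs none of these inequalities, and it has no existence or differentiation step.

\textbf{Triangular forms and interpolation:}
Our ingredients are classical. The rotation is a QR factorization, and bases fitted to a chain of subspaces are a standard device in extremal problems for eigenvalues \citep[Chapter III]{bhatia}. The closest use we know in SSL is by \citet{simon}, who take a QR factorization of the initial weights in an eigenbasis to describe gradient flow from small initialization. We apply it to an arbitrary map to bound both its loss and its norm, a use we have not seen elsewhere. Our identity for the norm is the usual orthogonality argument behind kernel interpolation and the representer theorem \citep{kimeldorf,scholkopf}, used in SSL also by \citet{esser}.

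\section{Contrastive and non-contrastive induced kernels}
\label{sec:main}

Informally, each loss asks the Gram matrix of the outputs to approximate a symmetric target $T$. The norm then decides how the outputs extend to new inputs, through a matrix $Q$. The losses are
\[
\mathcal L_{VIC}=\|Z^\top MZ-I\|_F^2+\beta\Tr(Z^\top LZ),
\qquad
\mathcal L_{sc}=\|ZZ^\top-(I+A)\|_F^2,
\]
with $\beta>0$. We treat three cases together, writing $u=G^{-1}\one$.
\begin{center}
\begin{tabular}{cllll}
\toprule
Case & Loss & Admissible maps & $T$ & $Q$\\
\midrule
(a) & $\mathcal L_{VIC}$ & centered & $M-\frac\beta2L$ & $G^{-1}$\\[2pt]
(b) & $\mathcal L_{sc}$ & all & $I+A$ & $G^{-1}$\\[2pt]
(c) & $\mathcal L_{VIC}$ & all & $M-\frac\beta2L$ & $G^{-1}-uu^\top/(\one^\top u)$\\
\bottomrule
\end{tabular}
\end{center}

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $T$. An \emph{ordered eigenbasis} is an orthonormal basis $C=(c_1,\dots,c_N)$ with $Tc_j=\lambda_jc_j$. It is \emph{adapted} if, within each eigenspace of $T$, it diagonalizes the quadratic form of $Q$ with $c_j^\top Qc_j$ nondecreasing in $j$. Adapted bases exist by the spectral theorem, and the condition is empty when the eigenvalues are distinct. To allow $K>N$, put $c_j=0$ and $\lambda_j=0$ for $j>N$. Define
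\[
Y_C=\Big[\sqrt{\lambda_1^+}\,c_1,\ \dots,\ \sqrt{\lambda_K^+}\,c_K\Big],
\qquad
T_C=Y_CY_C^\top=\sum_{j\le K}\lambda_j^+c_jc_j^\top .
\]
Let $W_C$ be the map with components $\sum_i(QY_C)_{ij}\Phi(x_i)$, so that $W_C\Phi(x)=Y_C^\top Qk_x$.

\begin{theorem}[Closed form of the induced kernel]
\label{thm:main}
In each of the three cases, and for every $K\ge1$:
\begin{enumerate}
\item For every ordered eigenbasis $C$, the map $W_C$ is admissible and minimizes the loss over all maps.
\item If $C$ is adapted, then $W_C$ is optimal.
\item Every optimal map equals $W_C$ for some ordered eigenbasis $C$, up to an orthogonal transformation of $\R^K$. Its induced kernel is therefore
\begin{equation}
\label{eq:kernel}
k^*(x,x')=k_x^\top Q\,T_C\,Q\,k_{x'} .
\end{equation}
\end{enumerate}
\end{theorem}

The matrix $T_C$ is independent of $C$ unless $K<N$ and $\lambda_K=\lambda_{K+1}>0$. Outside that situation the induced kernel is unique.

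Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. The idea is to choose well how to use the freedom to rotate the outputs. The singular value decomposition uses it to make the columns of the representation orthogonal, after which those columns must still be compared with the eigenvectors of $T$. We use it to make column $j$ orthogonal to $c_1,\dots,c_{j-1}$, so that its Rayleigh quotient is at most $\lambda_j$. Orthogonality between the columns need not be arranged, because their inner products enter the loss as squares and can be dropped from a lower bound.

\paragraph{Non-contrastive loss}
For $K\ge N$ we have $T_C=T_+$, and case (a) reads
\[
k^*(x,x')=k_x^\top G^{-1}\Big(I-\tfrac1N\one\one^\top-\tfrac\beta2L\Big)_+G^{-1}k_{x'} .
\]
For $K<N$, only the top $K$ eigenvalues of the middle matrix are kept.

\paragraph{Contrastive loss}
For $K\ge N$, case (b) reads
\[
k^*(x,x')=k_x^\top G^{-1}(I+A)_+G^{-1}k_{x'},
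\]
with the same truncation for $K<N$. Together these are the four formulas of \citet{kiani}.

\subsection{Relation to the SDP formulation}

The SDPs in Appendices A.2 and A.3 of \citet{kiani} fix the eigenvectors first and then minimize the norm under a constraint on $ZZ^\top$. This form of the result holds for every ordered eigenbasis, adapted or not, and it also needs no duality.

\begin{proposition}[Prescribed eigenvectors]
\label{prop:sdp}
Fix an ordered eigenbasis $C$. Consider all maps, centered or not and of any output dimension, that satisfy $ZZ^\top M=T_C$ in case (a) or $ZZ^\top=T_C$ in case (b). Among them $W_C$ has least norm, and every map of least norm induces the kernel \eqref{eq:kernel}.
\end{proposition}

The proof is in Appendix~\ref{app:sdp}. Theorem~\ref{thm:main} does not depend on it.

\subsection{Interpreting centering and ties}

\paragraph{Centering}
The non-contrastive formula is stated in \citet{kiani} without a centering condition. Read as a claim about least norm among all minimizers of $\mathcal L_{VIC}$, it is false. Take two samples joined by an edge, with $K=1$, $\beta=\frac12$ and $G=\diag(1,3)$. For $Z=(p,q)^\top$, the loss is $(s-1)^2+s$ with $s=(p-q)^2/2$, so it is minimized exactly when $|p-q|=1$. The least squared norm of a map with these outputs is $p^2+q^2/3$. The formula of case (a) gives $(p,q)=(\frac12,-\frac12)$, with squared norm $\frac13$. Case (c) gives $(\frac14,-\frac34)$, with squared norm $\frac14$ and a different induced kernel.

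The discrepancy enters the original proof where $\|Z^\top MZ\|_F$ is replaced by $\|ZZ^\top M\|_F$. These agree for centered $Z$ but not in general. Case (a) and Proposition~\ref{prop:sdp} give the senses in which the original formula is optimal, and case (c) solves the unrestricted problem.

\paragraph{Ties}
Repeated eigenvalues are typical for pairwise augmentations. Take the contrastive loss with the pairs $\{1,2\}$ and $\{3,4\}$, $K=1$ and $G=\diag(1,1,3,3)$. Both $(1,1,0,0)^\top$ and $(0,0,1,1)^\top$ are of the form $Y_C$, but the corresponding maps have squared norms $2$ and $\frac23$. An adapted basis selects the second.

\section{Discussion}

The induced kernels of \citet{kiani} follow from a triangular choice of output coordinates and two completed squares. Negative eigenvalues, the rank constraint and ties are all handled in those coordinates. The argument relies on a single target matrix $T$. With several batches there is one target per batch, and one rotation need not make all of them triangular, so we make no claim about that setting.

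\appendix
\section{Deferred proofs}

\subsection{Closed form for both losses}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{A common objective.}
Put $Y=Z$ for the contrastive loss and $Y=MZ$ for the non-contrastive loss. Let $y_1,\dots,y_K$ be the columns of $Y$, and set
\[
F(Y)=\|Y^\top Y\|_F^2-2\Tr(Y^\top TY)=\sum_{i,j}(y_i^\top y_j)^2-2\sum_jy_j^\top Ty_j .
\]
Expanding the squares gives $\mathcal L_{sc}=\|T\|_F^2+F(Y)$ and, since $M^2=M$ and $MLM=L$, also $\mathcal L_{VIC}=K+F(Y)$.

The map $W_C$ has $Z=GQY_C$. It is admissible and has $Y=Y_C$, for two reasons. First, $GQ=I$ in (a) and (b), while in (c) we have $GQ=I-\one u^\top/(\one^\top u)$ and so $MGQ=M$. Second, in (a) and (c) we have $T\one=0$, so eigenvectors with positive eigenvalue are orthogonal to $\one$ and $MY_C=Y_C$.

\medskip\noindent
\textbf{Least loss.}
Fix an ordered eigenbasis $C$ and any map $W$. For $j=K,K-1,\dots,1$, choose a unit vector $o_j\in\R^K$ orthogonal to the $K-1$ vectors
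\[
Y^\top c_1,\ \dots,\ Y^\top c_{j-1},\quad o_{j+1},\ \dots,\ o_K .
\]
The matrix $O=[o_1,\dots,o_K]$ is orthogonal. Replacing $W$ by $O^\top W$ replaces $Y$ by $YO$ and preserves the loss, the norm, admissibility and the induced kernel. After this replacement $y_j\in\Span\{c_i:i\ge j\}$, so $y_j^\top Ty_j\le\lambda_j\|y_j\|^2$. Dropping the terms with $i\ne j$ from $F$ gives
\begin{equation}
\label{eq:loss}
F(Y)\ \ge\ \sum_{j\le K}\big(\|y_j\|^4-2\lambda_j\|y_j\|^2\big)\ \ge\ -\sum_{j\le K}(\lambda_j^+)^2,
\end{equation}
because $t^2-2\lambda t$ has its unique minimum over $t\ge0$ at $t=\lambda^+$. Equality holds throughout exactly when
\begin{equation}
\label{eq:equality}
y_i\perp y_j\ \ (i\ne j),\qquad
y_j\in\Span\{c_i:i\ge j,\ \lambda_i=\lambda_j\},\qquad
\|y_j\|^2=\lambda_j^+ .
\end{equation}
The matrix $Y_C$ satisfies these conditions. This proves part 1, and shows that every minimizer satisfies \eqref{eq:equality} after the rotation.

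\medskip\noindent
\textbf{Least norm.}
We have $QGQ=Q$, and $QZ=QY$ for every admissible map. In (a) and (b) this holds because $Q=G^{-1}$ and $Z=Y$, and in (c) because $Q\one=0$. Hence $v_j=\sum_i(Qy_j)_i\Phi(x_i)$ satisfies $\langle w_j,v_j\rangle=\|v_j\|^2=y_j^\top Qy_j$, and so
\begin{equation}
\label{eq:norm}
\|W\|^2=\sum_jy_j^\top Qy_j+\sum_j\|w_j-v_j\|^2 .
\end{equation}
For $W_C$ the last sum vanishes by definition.

Now let $C$ be adapted, and let $W$ be any admissible minimizer, rotated as above. On the span in \eqref{eq:equality}, the form of $Q$ is diagonal with smallest entry $c_j^\top Qc_j$. Therefore
\[
\|W\|^2\ \ge\ \sum_{j\le K}y_j^\top Qy_j\ \ge\ \sum_{j\le K}\lambda_j^+\,c_j^\top Qc_j\ =\ \|W_C\|^2,
\]
which proves part 2.

If $W$ is optimal, equality holds here, so $w_j=v_j$ for all $j$. By \eqref{eq:equality}, the nonzero $y_j$, once normalized, are orthonormal eigenvectors for the leading eigenvalues of $T$. Extend them to an ordered eigenbasis $C'$. Then $Y=Y_{C'}$, and $w_j=v_j$ says that $W=W_{C'}$. This proves part 3.
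\end{proof}

\subsection{Prescribed eigenvectors}
\label{app:sdp}

\begin{proof}[Proof of Proposition~\ref{prop:sdp}]
The map $W_C$ satisfies the constraint, and $\|W_C\|^2=\Tr(G^{-1}T_C)$. Let $W$ be any map satisfying the constraint, and put $S=ZZ^\top$. Identity \eqref{eq:norm} with $Y=Z$ and $Q=G^{-1}$ holds for every map. It gives $\|W\|^2\ge\Tr(G^{-1}S)$, with equality only if $W\Phi(x)=Z^\top G^{-1}k_x$. In that event the induced kernel is $k_x^\top G^{-1}SG^{-1}k_{x'}$.

In case (b), $S=T_C$ and we are done. In case (a), $SM=T_C$ is symmetric, so $S$ commutes with $M$. Thus
\[
S=T_C+(I-M)S(I-M)=T_C+\gamma\one\one^\top,\qquad \gamma=\one^\top S\one/N^2\ge0 .
\]
It follows that $\|W\|^2\ge\|W_C\|^2+\gamma\,\one^\top G^{-1}\one$. Since $G^{-1}$ is positive definite, $W_C$ has least norm, and any map of least norm has $\gamma=0$ and induces the kernel \eqref{eq:kernel}.
\end{proof}

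\end{document}
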